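# Price-Based Resource Allocation for Densely Deployed Femtocell Networks: Tight Limits on Revenue Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how well interference prices can be optimized in the *densely deployed* femtocell model of Kang, Zhang and Motani. Suppose that the cross-femtocell interference is at most $\varepsilon$ for every admissible power allocation, and let $\rho=\varepsilon/\sigma^2$ be a fixed positive rational, where $\sigma^2$ is the noise power. Their ideal-case and worst-case revenue bounds then differ by a factor of at most $1+\rho$. We show that this factor is the exact approximation threshold of both pricing schemes, in the following sense.

For *uniform pricing* on networks with acyclic interference, where the equilibrium is unique, bisection attains every factor above $1+\rho$. Every factor below $1+\rho$ is NP-hard. Unconditionally, it also requires $2^{\Omega(N)}$ rounds of bargaining with aggregate feedback, where $N$ is the number of femtocells.

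For *non-uniform pricing*, with the macrocell selecting among equilibria, every factor above $1+\rho$ is attainable in polynomial time. No factor below $1+\rho$ is, assuming the Almost-Exponential Time Hypothesis. Here, however, every fixed factor above $1$ is attainable in quasi-polynomial time.

**Index Terms**—Approximation threshold, femtocell networks, interference pricing, query complexity, Stackelberg game.

## I. Introduction

Femtocells reuse the spectrum of the macrocell that surrounds them, so their uplink transmissions disturb the **macrocell base station** (MBS). One remedy is to let the MBS sell its interference margin. It posts prices, and each femtocell user chooses the power with which it transmits to its **home base station** (HBS).

In [1], Kang, Zhang and Motani modeled this market as a Stackelberg game and solved it in closed form when the femtocells do not interfere with one another. For dense deployments, they assumed that the cross-femtocell interference is at most $\varepsilon$. They bracketed the optimal revenue between an *ideal case*, in which this interference vanishes, and a *worst case*, in which it equals $\varepsilon$. They also asserted NP-hardness without proof and attributed it to multiple equilibria. In [2], a grid search for the uniform price and a linear program for non-uniform prices were proposed for the coupled model (see Sections IV-B and V-B). In [3], the related sum-rate maximization problem was proved NP-hard.

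Pricing with externalities has also been studied for social networks. In [4], an optimal uniform price was computed in polynomial time when the externalities are positive. In [5] and [6], computing an equilibrium was shown to be PPAD-hard with negative influences and for directed public goods, respectively. Strong inapproximability was proved in [7] for the worst-equilibrium revenue at a given price, and in [8] for choosing a vector of prices.

These results do not say whether the bracket of [1] can be narrowed, or whether a single price is hard to choose when the equilibrium is unique and easy to compute. To our knowledge, both questions have been open. With $\rho=\varepsilon/\sigma^2$ fixed, this paper makes the following contributions.

- **Uniform pricing.** It is NP-hard to tell whether the optimal revenue is near the upper or the lower end of the bracket, even when the ends differ by a factor arbitrarily close to $1+\rho$. The hard networks have acyclic interference, hence one equilibrium at each price.

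- **Bargaining.** On such networks, every protocol that observes only the total interference at the MBS needs $2^{\Omega(N)}$ rounds to guarantee a factor below $1+\rho$. This holds for randomized protocols with unlimited computing power. A grid search matches the bound up to the constant in the exponent.

- **Non-uniform pricing.** Under the Almost-Exponential Time Hypothesis, the polynomial-time threshold is again $1+\rho$. If the MBS selects the equilibrium, an approximation scheme with running time $N^{O(\log N)}$ exists. Under the same hypothesis, its exponent is optimal up to a factor $(\log N)^{o(1)}$ for approximation factors close to $1$.

Several tools are borrowed. The scheme uses the sampling method of [9], [10], and the non-uniform lower bounds start from the densest-subgraph reductions of [11], [12]. Iterated tent maps were realized with rectified linear units in [14], and their use to read a truth assignment from one real number is known (see [15] and its references). Clause gates of our type appear in [16], and best responses serve as gates in [6]. What is new is their realization in the pricing game with the exact loss $1+\rho$, together with a masking device that hides the computation from the MBS.

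Sections II and III give the model and the attainable guarantees. Sections IV and V treat non-uniform and uniform pricing, respectively. Section VI gives numerical examples, and Section VII concludes.

## II. System Model

We use the model of [1], with one active user in each of $N$ femtocells. User $j$ transmits with power $p_j\ge0$. Its gain to the MBS is $g_j>0$, and its gain to HBS $i$ is $h_{i,j}\ge 0$, with $h_{j,j}>0$. At interference price $\mu_i$, user $i$ maximizes

$$
\lambda_i\ln\Big(1+\frac{p_ih_{i,i}}{\sigma^2+\sum_{j\ne i}p_jh_{i,j}}\Big)-\mu_ig_ip_i ,
$$

where $\lambda_i>0$. A power vector is *admissible* if $\sum_i g_ip_i\le Q$. We normalize by setting

$$
x_i=\frac{g_ip_i}{Q},\qquad w_i=\frac1{\mu_iQ},\qquad a_i=\frac{g_i\sigma^2}{Qh_{i,i}},\qquad H_{ij}=\frac{Qh_{i,j}}{g_j\sigma^2}\ \ (i\ne j),\qquad H_{ii}=0 .
$$

Every choice of $a_i>0$ and $H_{ij}\ge0$ arises in this way. We also refer to $w_i$ as a price, with $w_i=0$ standing for $\mu_i=\infty$. The admissible set is $\mathcal X=\{\boldsymbol x\succeq\boldsymbol 0:\sum_ix_i\le1\}$.

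We require the cross-femtocell interference at each HBS to be at most $\varepsilon$ for all $\boldsymbol x\in\mathcal X$. This is equivalent to

$$
0\le H_{ij}\le\rho\quad\text{for all } i,j,
$$

and we call such a network *$\rho$-bounded*. A network is *acyclic* if its users can be ordered so that $H_{ij}=0$ whenever $j\ge i$.

**Notation:** Boldface letters denote vectors and matrices, and $(u)^+=\max(u,0)$. All network data are rational. The number $\rho>0$ is a fixed rational, on which the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend.

## III. Problem Formulation

### A. Stackelberg Game Formulation

Each utility is strictly concave in the user's own power. Hence $\boldsymbol x$ is a **Nash equilibrium** (NE) at prices $\boldsymbol w$ if and only if

$$
x_i=\big(\lambda_iw_i-a_i-a_i(\boldsymbol{Hx})_i\big)^+\quad\text{for all } i. \tag{1}
$$

User $i$ pays $x_i/w_i$, or nothing if $w_i=0$. In an acyclic network, (1) has exactly one solution, found by evaluating the users in order.

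*Problem 3.1 (non-uniform pricing):* Maximize the total payment over $\boldsymbol w\succeq\boldsymbol 0$ and $\boldsymbol x\in\mathcal X$ satisfying (1).

*Problem 3.2 (uniform pricing):* Solve Problem 3.1 with the added constraint $w_1=\dots=w_N=w$.

Thus the MBS selects the NE when there are several. Our lower bounds do not rely on this convention. We write $R^*$ for the optimum of the problem under discussion. An *$\alpha$-approximation* returns a feasible solution with revenue at least $R^*/\alpha$.

The following reformulation also appears in [2].

*Lemma 3.1:* Problem 3.1 is equivalent to maximizing, over $\mathcal X$,

$$
R(\boldsymbol x)=\sum_i\frac{\lambda_ix_i}{x_i+a_i+a_i(\boldsymbol{Hx})_i}.
$$

*Proof:* If $x_i>0$, then (1) says that

$$
w_i=\big(x_i+a_i+a_i(\boldsymbol{Hx})_i\big)/\lambda_i, \tag{2}
$$

so the total payment is $R(\boldsymbol x)$. Conversely, any $\boldsymbol x\in\mathcal X$ satisfies (1) with the prices (2) on its support and $w_i=0$ elsewhere. ∎

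Suppose that the NE is unique at every uniform price $w$. Let $X(w)=\sum_ix_i$ be its total, so that the revenue is $X(w)/w$. We call $w$ admissible if $X(w)\le 1$.

*Definition 3.1:* In a *bargaining protocol*, the MBS knows $\rho$ and all $\lambda_i,a_i$. In each round it announces a uniform price $w$, admissible or not, and observes $X(w)$ exactly. Finally it outputs a price. It may adapt, randomize and compute without limit.

This includes the distributed bargaining algorithm of [1] and its bisection variant.

### B. Ideal-Case and Worst-Case Bounds

For either pricing scheme, let $R^{\rm id}$ be the optimum with $\boldsymbol H=\boldsymbol 0$. Let $R^{\rm wc}$ be the optimum with $\boldsymbol H=\boldsymbol 0$ and each $a_i$ replaced by $(1+\rho)a_i$. These are the two bounds of [1].

*Proposition 3.1:* For a $\rho$-bounded network and either scheme, $R^*\le R^{\rm id}\le(1+\rho)R^{\rm wc}$. Moreover, for $\delta\in(0,1)$:

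1. Under non-uniform pricing, $R^*\ge R^{\rm wc}$. Revenue $(1-\delta)R^{\rm wc}$ can be attained in time polynomial in the input length and $\log(1/\delta)$.
2. Under uniform pricing with a unique NE at every price, $R^*\ge R^{\rm wc}$. Bisection attains $(1-\delta)R^{\rm wc}$ in a number of rounds polynomial in the same quantities, and in polynomial time if the network is acyclic.

*Proof:* See Part A of the appendix. ∎

*Definition 3.2:* Let $\delta>0$ satisfy $1+\delta<(1+\rho)(1-\delta)$. The *$\delta$-gap problem* is to distinguish $\rho$-bounded networks with

$$
R^*\ge(1-\delta)R^{\rm id}\qquad\text{from those with}\qquad R^*\le\frac{1+\delta}{1+\rho}R^{\rm id}.
$$

In the second case, $R^*\le(1+\delta)R^{\rm wc}$. Any $\alpha$-approximation with $\alpha<1+\rho$ solves the $\delta$-gap problem for small enough $\delta$.

## IV. Non-Uniform Pricing

### A. Approximation Scheme

For a positive vector $\boldsymbol\theta$, define the concave function

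$$
F_{\boldsymbol\theta}(\boldsymbol x)=\sum_i\frac{\lambda_ix_i}{x_i+\theta_ia_i}.
$$

The ideal and worst cases correspond to $\theta_i\equiv1$ and $\theta_i\equiv1+\rho$. The next algorithm tries a list of intermediate interference profiles.

*Algorithm 4.1: Interference Profile Enumeration*

- *Step 1:* Set $q=\lceil3\rho\delta^{-2}\ln(3N)\rceil$.
- *Step 2:* For every sequence of $q$ vectors, each either zero or a column of $\boldsymbol H$, let $\hat{\boldsymbol J}$ be their average. Set $\theta_i=(1+\hat J_i)/(1-\delta)$.
- *Step 3:* For each such $\boldsymbol\theta$, maximize $F_{\boldsymbol\theta}$ over the $\boldsymbol x\in\mathcal X$ with $1+(\boldsymbol{Hx})_i\le\theta_i$ for all $i$, to additive accuracy $\delta R^{\rm wc}$.
- *Step 4:* Output the computed $\boldsymbol x$ with the largest $R(\boldsymbol x)$, together with the prices of Lemma 3.1.

*Theorem 4.1:* On every $\rho$-bounded network and for $\delta\in(0,1/3)$, Algorithm 4.1 attains revenue at least $(1-3\delta)R^*$ in Problem 3.1. It solves $(N+1)^q$ concave programs, each in polynomial time.

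*Proof:* See Part B of the appendix. ∎

### B. Lower Bound

By Theorem 4.1, a constant-factor NP-hardness result would place NP in quasi-polynomial time. We therefore use the **Almost-Exponential Time Hypothesis** (Almost-ETH) of [11]. In its clause form [11, Lemma 4], it states that for no $\gamma>0$ can 3SAT with $m$ clauses be decided deterministically in time $O(2^{m^{1-\gamma}})$. We do not assume the ordinary Exponential Time Hypothesis, whose refutation is reported in [11].

We need two unconditional reductions from 3SAT with $m$ clauses. Both are deterministic. Each outputs a graph $G$ and an integer $k$ such that $G$ has a $k$-clique if the formula is satisfiable.

*Fact 1* ([11, Theorem 7], applied to the PCP of [13]): For every $\tau>0$ there is such a reduction with running time $2^{m^{3/4}\operatorname{polylog}m}$, in which $k$ may be assumed to exceed any given constant. If the formula is unsatisfiable, any $k$ vertices span at most $\tau k^2/2$ edges.

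*Fact 2* ([12, Section 3.1 and Theorem 4.1]): There is such a reduction with running time $2^{m^{1/2}\operatorname{polylog}m}$ that also outputs an integer $s$, where $s\to\infty$ and $s/k\to0$ as $m\to\infty$. If the formula is unsatisfiable, any $s$ vertices span at most $(1-c)s^2/2$ edges, for an absolute constant $c>0$.

Given an $N$-vertex graph $G$ and integers $1\le s\le k\le N$, create one user per vertex, with

$$
\lambda_i=1,\qquad a_i=a=\frac1{(1+\rho)s}.
$$

Put $H_{ij}=\rho$ if $i$ and $j$ are distinct and non-adjacent, and $H_{ij}=0$ otherwise.

*Lemma 4.1:* Let $\kappa=1/\big(1+(1+\rho)s/k\big)$. For this network:

1. $\kappa\le aR^{\rm id}\le1$.
2. If $G$ has a $k$-clique, then revenue $\kappa/a$ is attained at prices with a unique NE.
3. If any $s$ vertices span at most $\tau s^2/2$ edges, and $\tau+1/s\le1$, then
$$
aR^*\le\frac1{1+\rho(1-\tau-1/s)}.
$$

*Proof:* See Part C of the appendix. ∎

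*Theorem 4.2:* Assume Almost-ETH, and consider Problem 3.1.

1. For every $\delta$ as in Definition 3.2 and every $0\le\beta<1/3$, no deterministic algorithm solves the $\delta$-gap problem in time $N^{O((\log N)^\beta)}$. In particular, no factor $\alpha<1+\rho$ is attainable in polynomial time.
2. For an absolute constant $c_0>0$ and every $0\le\beta<1$, no deterministic $(1+c_0\rho)$-approximation runs in time $N^{O((\log N)^\beta)}$.

Both statements hold for inputs of length polynomial in $N$, with identical users and a symmetric $\boldsymbol H$ whose entries lie in $\{0,\rho\}$.

*Proof:* For the first part, fix a large integer $C$. Apply Fact 1 with $\tau=1/(4C^3)$ and $k\ge C^2$, and set $s=\lfloor k/C\rfloor$. Then $s\ge C$, $k\le2Cs$ and $\kappa\ge1/(1+(1+\rho)/C)$.

If the formula is satisfiable, Lemma 4.1 gives $R^*/R^{\rm id}\ge\kappa$. Otherwise, any $s$ vertices lie in a set of $k$ vertices, so they span at most $\tau k^2/2\le s^2/(2C)$ edges. Lemma 4.1 then gives

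$$
\frac{R^*}{R^{\rm id}}\le\frac1{\kappa\,(1+\rho(1-2/C))}.
$$

For large $C$, these are the two cases of the $\delta$-gap problem. The supposed algorithm would decide 3SAT in time $2^{m^{3(1+\beta)/4}\operatorname{polylog}m}$, contradicting Almost-ETH.

For the second part, use Fact 2. The two bounds on $R^*$ in Lemma 4.1 have ratio $\kappa(1+\rho(c-1/s))$, which tends to $1+c\rho$. Taking $c_0=c/2$, the supposed algorithm would decide 3SAT in time $2^{m^{(1+\beta)/2}\operatorname{polylog}m}$. ∎

*Remark:* Under Almost-ETH, the linear program of [2] therefore cannot be exact in general. Its derivation divides each power by the total power at that user's own receiver, and the coupling constraints do not remain linear when these denominators differ.

## V. Uniform Pricing

### A. Construction of the Hard Networks

Let $\varphi$ be a CNF formula with $n$ variables and $m$ clauses, with no literal repeated within a clause. Choose an integer $L>\max(\rho,1)$, and set

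$$
K=1+6n+m,\qquad \eta=\frac1{2KL},\qquad M=2KL-2K-2 .
$$

Every user has $\lambda_i=1$ and $a_i\ge1/\rho$. We say that *$i$ hears $j$* if $H_{ij}=1/a_i$, and all other entries of $\boldsymbol H$ are zero. The network is thus $\rho$-bounded. With $t=w-1/\rho$, equation (1) becomes

$$
x_i=\Big(t-(a_i-1/\rho)-\sum_{j:\ i\text{ hears }j}x_j\Big)^+ .
$$

Nobody transmits when $t\le0$, so assume $t>0$.

*Special users.* User 1 has $a_1=1/\rho+2\eta$ and hears nobody. Users 2 and 3 have $a_2=a_3=1/\rho+\eta$ and hear only user 1. Hence

$$
x_1=(t-2\eta)^+,\qquad x_2=x_3=\big(\min(t,2\eta)-\eta\big)^+,\qquad b:=t-x_1-x_2=\min(t,\eta).
$$

Define the *level* of user $i$ as $y_i=x_i/b$. The level $z$ of user 3 is $0$ for $t\le\eta$, equals $t/\eta-1$ on $[\eta,2\eta]$, and is $1$ afterwards.

*Ordinary users.* Every other user has $a_i=1/\rho$. It hears users 1 and 2, and also a set of earlier users called its *parents*. Its level is therefore

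$$
y_i=\Big(1-\sum_{j\text{ parent of }i}y_j\Big)^+\in[0,1]. \tag{3}
$$

*Cells.* A *cell* consists of four ordinary users. The first two have the same parents, and their common level $y$ is the *value* of the cell. The other two have the first user as their only parent, so their level is $1-y$. Later users can thus use $y$ or $1-y$ in (3) with coefficient 1 or 2. Whatever its value, a cell contributes exactly $2b$ to $X(w)$, so it reveals nothing to the MBS.

The network contains the following $K$ cells and $M$ further users.

- One cell has user 3 as its parent. It supplies $z_1=z$ and $1-z_1$.
- For each $j=1,\dots,2n$, three cells have the values
$$
u_j=(1-2z_j)^+,\qquad v_j=\big(1-2(1-z_j)\big)^+,\qquad z_{j+1}=(1-u_j-v_j)^+ .
$$
Thus $z_{j+1}=\psi(z_j)$, where $\psi(z)=1-|2z-1|$ is the tent map.
- Give variable $r$ the *strength* $v_{2r-1}$, and give its negation the strength $u_{2r-1}$. For each clause $e$, one cell has the value $C_e=(1-2S_e)^+$, where $S_e$ is the total strength of the literals of $e$.
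- Each of $M$ ordinary *output users* has, for every clause $e$, one parent of level $C_e$. Their common level is $Y=(1-\sum_eC_e)^+$.

The network is acyclic and has $N=3+4K+M=2K(L+1)+1$ users. Its total interference is

$$
X(w)=X_0(w)+MbY,\qquad X_0(w):=x_1+2x_2+2Kb . \tag{4}
$$

Let $\xi(w)$ be the assignment in which variable $r$ is true exactly when $z_{2r-1}>1/2$. For $t\le0$, put $X_0(w)=0$ and let $\xi(w)$ be all false. Both $X_0$ and $\xi$ depend only on $\rho,n,m$ and $L$.

*Lemma 5.1:* Let

$$
R_{\rm hi}=\frac{\rho(1-2\eta)}{1+2\rho\eta},\qquad R_{\rm lo}=\frac{\rho}{1+\rho-\rho/L}.
$$

1. If $\xi(w)$ does not satisfy $\varphi$, then $X(w)=X_0(w)$, and $w$ either is inadmissible or earns at most $R_{\rm lo}$.
2. If $\varphi$ is satisfiable, then some admissible price earns at least $R_{\rm hi}$.
3. $\rho/(1+\rho/L)\le R^{\rm id}\le\rho$.

*Proof:* See Part D of the appendix. ∎

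### B. Lower Bounds

*Theorem 5.1:* For every $\delta$ as in Definition 3.2, the $\delta$-gap problem for uniform pricing is NP-hard. This holds for acyclic networks with $\lambda_i=1$ and $1/\rho\le a_i\le(1+\delta)/\rho$ for all $i$. Consequently, for these networks, every approximation factor $\alpha<1+\rho$ is NP-hard.

*Proof:* For fixed $L$, the construction takes polynomial time. Since $2\eta\le1/L$, the following limits as $L\to\infty$ are uniform over all formulas:

$$
\frac{R_{\rm hi}}{R^{\rm id}}\to1,\qquad \frac{R_{\rm lo}}{R^{\rm id}}\to\frac1{1+\rho},\qquad \rho\max_ia_i\to1 .
$$

For a large enough constant $L$, Lemma 5.1 therefore maps satisfiable 3CNF formulas to the first case of the gap problem and unsatisfiable ones to the second. ∎

Let $\mathcal A_N$ denote the class of acyclic $\rho$-bounded networks with $N$ users, all with $\lambda_i=1$ and $a_i\in[1/\rho,2/\rho]$.

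*Theorem 5.2:* For every $1\le\alpha<1+\rho$ there is $c_1>0$ such that the following holds for all large $N$. Suppose that a bargaining protocol outputs an $\alpha$-approximate price with probability at least $1/2$ on every network in $\mathcal A_N$. Then it uses at least $2^{c_1N}$ rounds in the worst case.

*Proof:* Fix $L$ so that $R_{\rm hi}>\alpha R_{\rm lo}$ for all formulas. For each $\xi^\circ\in\{0,1\}^n$, build the network for the $n$ unit clauses whose only satisfying assignment is $\xi^\circ$. These $2^n$ networks share their $\lambda_i$ and $a_i$, and they lie in $\mathcal A_N$ for $N=(14n+2)(L+1)+1$. Intermediate values of $N$ are reached by adding ordinary users with two parents, of levels $z_1$ and $1-z_1$. Such users never transmit.

Consider a protocol with at most $T$ rounds, and fix its random choices. Run it while answering each price $w$ with $X_0(w)$. Its trial prices and its output yield at most $T+1$ assignments $\xi(w)$.

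Suppose that $\xi^\circ$ is not among them. By Lemma 5.1, the run on the network of $\xi^\circ$ is identical. Its output is either inadmissible or earns at most $R_{\rm lo}<R^*/\alpha$. So the protocol succeeds for at most $T+1$ choices of $\xi^\circ$.

Averaging over the random choices, on some network the success probability is at most $(T+1)2^{-n}$. Hence $T\ge2^{n-1}-1$, and $n=\Omega(N)$. ∎

A grid search of the kind proposed in [2] matches this bound once its step is exponentially small.

*Proposition 5.1:* On $\mathcal A_N$, for $\delta\in(0,1)$, a grid search attains $(1-\delta)R^*$ in $O(3^N/\delta)$ rounds.

*Proof:* See Part E of the appendix. ∎

The round complexity on $\mathcal A_N$ is therefore $2^{\Theta(N)}$ for every fixed factor $\alpha\in(1,1+\rho)$.

### C. Non-Uniform Pricing vs. Uniform Pricing

*Corollary 5.1:* On acyclic $\rho$-bounded networks, non-uniform pricing can be approximated within any fixed $\alpha>1$ in quasi-polynomial time. Uniform pricing cannot be approximated within any $\alpha<1+\rho$ in quasi-polynomial time, unless all of NP can be decided in such time.

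This follows from Theorems 4.1 and 5.1. It contrasts with the sparse scenario of [1], where uniform pricing is the simpler scheme. Individual prices can be retuned through (2) to absorb a small error in the interference. A single price offers no such correction, and an acyclic network can amplify the error exponentially.

## VI. Numerical Results

Both examples are computed directly from the formulas above, with $\rho=1$ and $\lambda_i=1$.

### A. Example 1: Several Clearing Prices with a Unique Equilibrium

Two users have $a_i=9/8$ and hear nobody. Ten users have $a_i=1$ and hear the first two. Then $X(w)=0$ for $w\le1$, and

$$
X(w)=\begin{cases}10(w-1),&1\le w\le9/8,\\ 41/4-8w,&9/8\le w\le5/4,\\ 2w-9/4,&w\ge5/4.\end{cases}
$$

The total interference is not monotone in the price. The constraint is tight at $w=11/10$, $37/32$ and $13/8$, with revenues of about $0.909$, $0.865$ and $0.615$. The first is optimal, since $R^{\rm id}=10/11$. Bisection on $[0,1/R^{\rm wc}]=[0,2.1]$ tries $1.05$ and $1.575$, and then converges to the least profitable of the three.

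### B. Example 2: Size of the Bargaining Lower Bound

In the proof of Theorem 5.2, take $L=4$ and $n=40$. Then $N=2811$, $R_{\rm hi}=1123/1125$ and $R_{\rm lo}=4/7$. Bisection guarantees every factor above $2$, whereas guaranteeing the factor $1.74$ takes at least $2^{39}-1$ rounds.

## VII. Conclusion

For $\rho$-bounded networks, the factor $1+\rho$ between the revenue bounds of [1] is the polynomial-time approximation threshold. This was proved for uniform pricing on acyclic networks assuming $\mathrm P\ne\mathrm{NP}$, and for non-uniform pricing assuming Almost-ETH. For bargaining with aggregate feedback, the same threshold holds unconditionally.

These are worst-case results. The hard networks use designed gains and operate at low signal-to-interference-plus-noise ratios, and nothing is claimed for gains generated by a path-loss model. For non-uniform pricing with a factor just below $1+\rho$, the exponent of $N$ in the optimal running time is located only between $(\log N)^{1/3-o(1)}$ and $O(\log N)$.

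## Appendix

### A. Proof of Proposition 3.1

*Non-uniform pricing.* Write $F_\theta$ when all entries of $\boldsymbol\theta$ equal $\theta$. On $\mathcal X$ we have $0\le(\boldsymbol{Hx})_i\le\rho$, so

$$
F_{1+\rho}\le R\le F_1\le(1+\rho)F_{1+\rho}.
$$

By Lemma 3.1, $R^{\rm id}=\max_{\mathcal X}F_1$ and $R^{\rm wc}=\max_{\mathcal X}F_{1+\rho}$, which gives the inequalities. The concave function $F_{1+\rho}$ can be maximized to relative accuracy $\delta$ in the stated time. Pricing the resulting allocation as in Lemma 3.1 earns at least $(1-\delta)R^{\rm wc}$.

*Uniform pricing.* Let $D_\theta(w)=\sum_i(\lambda_iw-\theta a_i)^+$, and let $w_\theta$ solve $D_\theta(w)=1$. Since $D_\theta(w)/w$ is nondecreasing, $R^{\rm id}=1/w_1$ and $R^{\rm wc}=1/W$, where $W=w_{1+\rho}$. From $D_\theta(\theta w_1)=\theta$ we get $W\le(1+\rho)w_1$.

An admissible NE at price $w$ has total at most $\min(1,D_1(w))$. Its revenue is therefore at most $1/w_1$.

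Now suppose that the NE is unique at every price. Then $X(W)\ge1$. Indeed, $X(W)<1$ would give $(\boldsymbol{Hx})_i\le\rho$ for all $i$, and then (1) would give $X(W)\ge D_{1+\rho}(W)=1$.

Fix, for each user, which branch of the positive part in (1) applies. The corresponding solutions $(w,\boldsymbol x)$ with $0\le w\le W$ form a rational polytope. By uniqueness, this polytope projects injectively to the $w$-axis. It is therefore empty, a point or a segment, and its vertices have polynomial bit length.

The graph of the NE is a finite union of these polytopes. Hence $X$ is continuous and piecewise linear on $[0,W]$, with slopes at most exponential in a polynomial of the input length. As $X(0)=0$, some $w\le W$ has $X(w)=1$, and so $R^*\ge R^{\rm wc}$.

Bisection on $[0,W]$ maintains $X(w_L)\le1\le X(w_H)$. By the bound on the slopes, it reaches $X(w_L)\ge1-\delta$ within the stated number of rounds. The price $w_L$ then earns at least $(1-\delta)/W$. In an acyclic network, each round can be simulated in polynomial time. ∎

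### B. Proof of Theorem 4.1

Let $\boldsymbol x^*$ maximize $R$, and put $\boldsymbol J=\boldsymbol{Hx}^*$. Draw $q$ independent vectors, each equal to column $j$ of $\boldsymbol H$ with probability $x_j^*$ and to zero with the remaining probability. Coordinate $i$ of each vector lies in $[0,\rho]$, has mean $J_i$, and has variance at most $\rho J_i$. By Bernstein's inequality, their average satisfies

$$
\Pr\big[|\hat J_i-J_i|>\delta(1+J_i)\big]\le2\exp\Big(-\frac{q\delta^2(1+J_i)^2}{2\rho J_i+\frac23\rho\delta(1+J_i)}\Big)\le2e^{-q\delta^2/(3\rho)}\le\frac2{3N}.
$$

By the union bound, some sequence in Step 2 gives

$$
1+J_i\le\theta_i\le\frac{1+\delta}{1-\delta}(1+J_i)\quad\text{for all } i .
$$

For this $\boldsymbol\theta$, the point $\boldsymbol x^*$ is feasible in Step 3, and $F_{\boldsymbol\theta}(\boldsymbol x^*)\ge(1-2\delta)R^*$. Every $\boldsymbol x$ that is feasible in Step 3 has $R(\boldsymbol x)\ge F_{\boldsymbol\theta}(\boldsymbol x)$. Since $R^{\rm wc}\le R^*$, the output earns at least $(1-3\delta)R^*$.

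Each program maximizes an explicit concave function over a full-dimensional rational polytope, so the ellipsoid method solves it to the required accuracy in polynomial time. ∎

### C. Proof of Lemma 4.1

We have $aF_1(\boldsymbol x)\le\sum_ix_i\le1$. Setting $x_i=1/k$ for any $k$ users gives $aF_1(\boldsymbol x)=\kappa$, which proves the first claim.

If these users form a clique, price them by (2) and set $w_i=0$ for all others. The others never transmit, and the clique members do not interfere with one another. The NE is thus unique and earns $\kappa/a$, which proves the second claim.

For the third claim, fix $\boldsymbol x\in\mathcal X$ and set

$$
d_i=1+(\boldsymbol{Hx})_i+x_i/a,\qquad f_i=x_i/d_i\le a,\qquad V=\sum_if_i=aR(\boldsymbol x).
$$

We may assume that $V\ge1/(1+\rho)$, since otherwise the claim holds. We bound $\boldsymbol f^T\boldsymbol{Hf}$ from both sides.

*Upper bound.* Using $2/(d_id_j)\le d_i^{-2}+d_j^{-2}$ and the symmetry of $\boldsymbol H$,

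$$
\boldsymbol f^T\boldsymbol{Hf}\le\sum_i\frac{x_i(\boldsymbol{Hx})_i}{d_i^2}\le\sum_i\frac{x_i(d_i-1)}{d_i^2}=V-\sum_i\frac{x_i}{d_i^2}\le V-V^2 . \tag{5}
$$

The last step is the Cauchy–Schwarz inequality together with $\sum_ix_i\le1$.

*Lower bound.* The vector $\boldsymbol\zeta=s\boldsymbol f/V$ has sum $s$, and its entries lie in $[0,1]$ because $sa(1+\rho)=1$. Let $\boldsymbol B$ be the adjacency matrix of $G$ plus the identity. The form $\boldsymbol\zeta^T\boldsymbol{B\zeta}$ is convex along each direction $\boldsymbol e_i-\boldsymbol e_j$, since $B_{ii}+B_{jj}-2B_{ij}\ge0$.

As in pipage rounding [17], we may repeatedly shift mass between two fractional coordinates until one becomes integral, without decreasing the form. The process ends at the indicator vector of a set of $s$ vertices. Hence $\boldsymbol\zeta^T\boldsymbol{B\zeta}\le\tau s^2+s$. Since $H_{ij}=\rho(1-B_{ij})$ for all $i,j$,

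$$
\boldsymbol f^T\boldsymbol{Hf}=\frac{\rho V^2}{s^2}\big(s^2-\boldsymbol\zeta^T\boldsymbol{B\zeta}\big)\ge\rho V^2(1-\tau-1/s). \tag{6}
$$

Combining (5) and (6) gives $V\big(1+\rho(1-\tau-1/s)\big)\le1$. ∎

### D. Proof of Lemma 5.1

*First claim.* The case $t\le0$ is immediate, so let $t>0$. A literal of positive strength is true under $\xi(w)$, because $v_j>0$ means $z_j>1/2$ and $u_j>0$ means $z_j<1/2$. A clause $e$ violated by $\xi(w)$ therefore has $S_e=0$ and $C_e=1$. Thus $Y=0$, and $X(w)=X_0(w)$ by (4).

Using $x_1+x_2+b=t$ and $x_2,b\le\eta$, we get

$$
X_0(w)=t+x_2+(2K-1)b\le t+2K\eta=t+1/L .
$$

If $w$ is admissible, its revenue is therefore at most

$$
\frac{\rho\min(1,\ t+1/L)}{1+\rho t}.
$$

Because $L>\rho$, this expression increases up to $t=1-1/L$ and decreases afterwards. Its maximum is $R_{\rm lo}$.

*Second claim.* Fix a satisfying assignment. The map $\psi\circ\psi$ equals $4z$ on $[0,1/4]$ and $4(1-z)$ on $[3/4,1]$, so it sends each of these intervals onto $[0,1]$. Working backwards from $r=n$, we can choose $z\in[0,1]$ so that $z_{2r-1}\in[3/4,1]$ for every true variable $r$ and $z_{2r-1}\in[0,1/4]$ for every false one.

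Every true literal then has strength at least $1/2$. Hence all $C_e$ vanish and $Y=1$. At $t=\eta(1+z)$ we have $x_1=0$ and $b=\eta$, so (4) gives

$$
X(w)=2x_2+(2K+M)\eta=2x_2+1-2\eta\in[1-2\eta,\,1].
$$

This price is admissible. Since $w\le1/\rho+2\eta$, it earns at least $R_{\rm hi}$.

*Third claim.* Recall from Part A that $R^{\rm id}=1/w_1$, where $D_1(w_1)=1$. All $a_i$ are at least $1/\rho$, and at least $L$ of them equal $1/\rho$. Hence $1/\rho\le w_1\le1/\rho+1/L$. ∎

### E. Proof of Proposition 5.1

Number the users in acyclic order. Since $a_iH_{ij}\le2$, induction on (1) shows that $x_i$ is $3^{i-1}$-Lipschitz in $w$. Thus $X$ is $3^N$-Lipschitz.

Let $w^*$ be an optimal price, and let $W=1/R^{\rm wc}\le1+2(1+\rho)/\rho$. From $R^*\ge1/W$ we obtain $1/\rho\le w^*\le W$ and $X(w^*)\ge1/(\rho W)$.

Every $w<w^*$ is admissible. Otherwise, by continuity, some $w'<w^*$ would have $X(w')=1$ and would earn more than $w^*$.

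Search $(0,W]$ with step $\delta/(\rho W3^N)$, and output the best admissible grid point. The largest grid point not exceeding $w^*$ is admissible and has total at least $(1-\delta)X(w^*)$. It therefore earns at least $(1-\delta)R^*$. The grid has $O(3^N/\delta)$ points. ∎

## References

[1] X. Kang, R. Zhang, and M. Motani, "Price-based resource allocation for spectrum-sharing femtocell networks: A Stackelberg game approach," arXiv:1103.2240, 2011.

[2] Y. Liu, R. Wang, and Z. Han, "Interference-constrained pricing for D2D networks," arXiv:1611.00123, 2016.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[4] O. Candogan, K. Bimpikis, and A. Ozdaglar, "Optimal pricing in networks with externalities," arXiv:1101.5617, 2011.

[5] W. Chen, P. Lu, X. Sun, B. Tang, Y. Wang, and Z. A. Zhu, "Optimal pricing in social networks with incomplete information," arXiv:1007.1501, 2010.

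[6] C. Papadimitriou and B. Peng, "Public goods games in directed networks," in *Proc. ACM EC*, 2021.

[7] M. Feldman, D. Kempe, B. Lucier, and R. Paes Leme, "Pricing public goods for private sale," arXiv:1305.0085, 2013.

[8] A. Eden, T. Ezra, and M. Feldman, "Pricing social goods," arXiv:1706.10009, 2017.

[9] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proc. ACM EC*, 2003.

[10] S. Barman, "Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem," in *Proc. ACM STOC*, 2015.

[11] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph," arXiv:1611.05991, version of Oct. 28, 2026.

[12] M. Braverman, Y. K. Ko, A. Rubinstein, and O. Weinstein, "ETH hardness for densest-$k$-subgraph with perfect completeness," arXiv:1504.08352, 2015.

[13] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

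[14] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[15] "The complexity of ReLU network surjectivity," arXiv:2612.24241, 2026.

[16] M. Sälzer and M. Lange, "Reachability is NP-complete even for the simplest neural networks," arXiv:2108.13179, 2021.

[17] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.
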